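# Inductive Inquiry via Theory Revision When the Observables Are Not Given in Advance

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A general purpose method of inquiry ought to survive a change of subject matter. Ought it also to survive a change of instruments? When a different kind of fact becomes observable, two things might be said about the method in use.

(a) It must be redesigned, since what is prudent to assume depends on what can be checked.

(b) It can be left alone, since the data will reveal what can be checked.

Martin and Osherson [10] supply a framework in which the disagreement can be made exact. Their scientist takes a first-order background theory $T$, adds a supplement of further formulas, and revises the result as data arrive. The data come from a set **Obs** of observable formulas. Their principal theorem assumes that **Obs** is closed under negation. It provides one supplement and one rational ("definite maxichoice") revision function that, whatever $T$ may be, solve every solvable problem of choosing among finitely many sentences. But both the supplement and the function are built from **Obs**. So the method has a second parameter besides $T$, and response (a) is left standing.

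We shall eliminate the second parameter. Theorem (6) gives one supplement and one definite maxichoice revision function that solve all such problems, for every consistent $T$ and **for every set of observables closed under negation and under substitution of variables**. The supplement is just the set of Henkin axioms. Neither closure condition can be dropped.

The earlier methods cannot deliver this result. Inquiry by revision was developed in [6, 7], and carried over to atomic data in [8]. Universal methods that take $T$ as input go back to Osherson, Stob and Weinstein [12, 13]. More recently, Baltag, Gierasimczuk and Smets [3] proved in a topological setting that every solvable problem is solved by conditioning a suitable plausibility order (see also [2]). In all of this work the observables are fixed before the method, or its prior, is chosen. Moreover, both conditioning and the universal method of [10] respond only to the logical content of the data. We shall see that, in a sufficiently rich vocabulary, no scientist with the latter property can satisfy Theorem (6).

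Section 2 recalls the framework, and Section 3 presents the main result. Section 4 shows what more can be had when **Obs** is given and is closed under substitution. Closure under negation is then unnecessary, provided that members of the supplement refuted by $T$ are discarded, and every revision function that holds on to $T$ succeeds. Section 5 turns to wider classes of problems, and answers two questions left open in [10]. All proofs are gathered in Section 6. We make no claims about computability or about iterated revision.

## 2. Inquiry and revision

### 2.1. Problems and scientists

We follow [10]. Fix a countable first-order language with identity, with vocabulary **Sym**, variables $v_0,v_1,\dots$, formulas $\mathcal L_{form}$ and sentences $\mathcal L_{sen}$. Structures are countable. For $B\subseteq\mathcal L_{form}$, $MOD(B)$ is the class of structures in which some assignment satisfies $B$, and $Cn(B)$ is the set of logical consequences of $B$.

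An assignment $h$ to a structure $\mathcal S$ is *full* if it is onto the domain. An *environment* for $\mathcal S$ and full $h$ is an infinite sequence $e$ that lists exactly the members of **Obs** true in $\mathcal S$ under $h$. So that environments exist, we assume that every structure and assignment satisfy some observable. The first $k$ terms of $e$ form $e[k]$, and $content(\cdot)$ is the set of terms of a sequence.

An *instance* of a formula results from simultaneously substituting variables for its free variables, with bound variables renamed to avoid capture.

**(1) Definition:** **Obs** is *closed under negation* if the negation of each observable is logically equivalent to an observable. It is *closed under instances* if each instance of an observable is logically equivalent to an observable.

The second condition says that what can be observed of an object does not depend on the variable that names it. Both conditions hold for $\mathcal L_{basic}$, the atomic formulas and their negations.

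A *problem* $\mathbf P$ is a collection of disjoint nonempty classes of structures, called its *cells*. It has the form $(T,\{P_0,P_1,\dots\})$ if $T\subseteq\mathcal L_{sen}$ and its cells $P_i$ partition $MOD(T)$. It has the form $(T,\{\theta_0\dots\theta_n\})$ if, in addition, its cells are the classes $MOD(T\cup\{\theta_i\})$, for sentences $\theta_i$.

A *scientist* $\Psi$ is a partial map from consistent finite sequences of formulas to classes of structures. Since **Obs** will vary, we admit sequences of arbitrary formulas as inputs. We say that $\Psi$ *conjectures* $P$ on $\sigma$ if $\emptyset\ne\Psi(\sigma)\subseteq P$. It *solves* $\mathbf P$ if for every cell $P$ and every environment $e$ for a member of $P$, it conjectures $P$ on $e[k]$ for cofinitely many $k$. Both solution and solvability are relative to **Obs**.

The *success point* of $\Psi$ on $e$ is the least $k$ from which it always conjectures the correct cell. A scientist that solves $\mathbf P$ does so *efficiently* if no rival has a success point at least as early on every environment for $\mathbf P$, and earlier on some.

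### 2.2. Revision functions

Call $\varphi\in B$ *$\sigma$-innocent* if for all $A\subseteq B$, the consistency of $A\cup content(\sigma)$ implies that of $A\cup\{\varphi\}\cup content(\sigma)$. These formulas make up $Inn(B,\sigma)$.

**(2) Definition:** A *revision function* $\dotplus$ assigns to each $B\subseteq\mathcal L_{form}$ and consistent finite sequence $\sigma$ a consistent set $B\dotplus\sigma$ with
$$Inn(B,\sigma)\cup content(\sigma)\ \subseteq\ B\dotplus\sigma\ \subseteq\ B\cup content(\sigma).$$

(a) It is *maxichoice* if $B\dotplus\sigma$ is always a maximal consistent subset of $B\cup content(\sigma)$.

(b) It is *definite* if for some strict total order on sets of formulas, $B\dotplus\sigma$ is always the least consistent set between the displayed bounds.

(c) It is *$T$-preserving* if $T\subseteq B\dotplus\sigma$ whenever $T\subseteq B$ and $T\cup content(\sigma)$ is consistent.

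Note that $B\dotplus\sigma=B\cup content(\sigma)$ whenever the latter set is consistent. We write $\lambda\sigma\,.\,B\dotplus\sigma$ for the scientist that maps $\sigma$ to $MOD(B\dotplus\sigma)$, and call it *revision-based*. Here is the result to be improved.

**(3) Theorem** (Martin and Osherson [10, (21)])**:** For each **Obs** closed under negation there are $X\subseteq\mathcal L_{form}$ and a definite maxichoice $\dotplus$ with the following property. For every consistent $T\subseteq\mathcal L_{sen}$, the set $T\cup X$ is consistent and $\lambda\sigma\,.\,(T\cup X)\dotplus\sigma$ solves all solvable problems of the form $(T,\{\theta_0\dots\theta_n\})$.

In [10, (34)] this is extended to starting theories lying between $T\cup X$ and $Cn(T\cup X)$. Closure under instances is not listed among the hypotheses of (3), although its proof [10, §8.8] treats all instances of refutable formulas as refutable. We shall state the condition wherever we use it.

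## 3. Inquiry without a list of observables

### 3.1. The supplement

Our supplement is borrowed from Henkin's completeness proof [5]. Witness formulas of a related kind, tailored to **Obs**, appear in the proof of (3).

**(4) Definition:** Enumerate as $(\varphi_n,\bar y_n)$, $n\in N$, all pairs consisting of a formula and a nonempty tuple of distinct variables. Let $\bar w_n$ be a tuple of distinct variables of even index, as long as $\bar y_n$, none of which occurs in $\varphi_m$ or $\bar y_m$ for $m\le n$, or in $\bar w_m$ for $m<n$. Put
$$\eta_n\ =\ \exists\bar y_n\varphi_n\rightarrow\varphi_n(\bar w_n/\bar y_n),\qquad H=\{\eta_n\mid n\in N\}.$$

To see the use of these axioms, consider $\exists yRy\to Rw$. Once $\neg Rw$ has been observed, the axiom yields the law $\forall y\neg Ry$. If the law is true then so is the axiom. If the axiom is false, and $R$ and its negation are observable, then the data will refute it. The danger comes from axioms about unobservable matters. These may be false yet never exposed, and they may crowd out true axioms forever.

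### 3.2. The revision function

Our function gives precedence to axioms that are couched in terms already encountered in the data. It is a prioritized base revision (compare [11] and [10, (42)]) in which later priorities depend on earlier decisions.

Given $B$ and $\sigma$, we build a set $M$, starting from $content(\sigma)$. To *offer* a set of formulas is to add it to $M$, provided that it is included in $B\cup content(\sigma)$ and is consistent with $M$. The set is then said to be *kept*, even if it was already included in $M$. A formula is offered by offering its singleton.

**(5) Definition:** $B\dotplus_0\sigma$ is the set $M$ that results from four passes. Passes (a), (b) and (d) follow a fixed enumeration of $\mathcal L_{form}$.

(a) Offer every sentence. Let $U$ be the set of those kept.

(b) Offer every formula not implied by $U\cup H$. Let $K$ be the set of those kept.

(c) Call $\varphi$ *familiar* if $U\models\varphi\leftrightarrow\delta$ for some truth-functional combination $\delta$ of instances of members of $K$, where the truth constants count as such combinations. Offer $\eta_0,\eta_1,\dots$ in turn, skipping $\eta_n$ unless $\varphi_n$ is familiar.

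(d) Offer every formula.

### 3.3. One method for many kinds of data

Neither (4) nor (5) mentions **Obs** or $T$. Nevertheless:

**(6) Theorem:** $\dotplus_0$ is a definite maxichoice revision function, and the following holds for all consistent $T\subseteq\mathcal L_{sen}$.

(a) $T\cup H$ is consistent.

(b) For *every* **Obs** closed under negation and instances, $\lambda\sigma\,.\,(T\cup H)\dotplus_0\sigma$ solves every problem of the form $(T,\{\theta_0\dots\theta_n\})$ that is solvable relative to **Obs**.

(c) Clause (b) remains true when $T\cup H$ is replaced by any $B$ with $T\cup H\subseteq B\subseteq Cn(T\cup H)$.

The proof is in Section 6.3. The scientist is told neither the question nor the kind of evidence it will receive. Yet within the scope of the theorem it succeeds whenever a scientist who is told both could succeed. There are in general continuum many admissible choices of **Obs**, and they need not be effectively listable.

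### 3.4. Logical content is not enough

Call a scientist *extensional* if it responds alike to any two sequences with logically equivalent contents. The scientists built in the proof of (3) are extensional, and remain so under any change of supplement. So is any scientist that conditions a fixed plausibility order on the truth of the data.

**(7) Proposition:** Suppose that **Sym** includes a binary predicate and infinitely many constants. There is a problem $\mathbf P$ of the form $(T,\{\theta,\neg\theta\})$ with the following properties.

(a) For every extensional scientist $\Psi$ there is **Obs**, closed under negation and instances, relative to which $\mathbf P$ is solvable but not solved by $\Psi$.

(b) For every scientist $\Psi$ there is **Obs**, closed under negation, relative to which $\mathbf P$ is solvable but not solved by $\Psi$.

See Section 6.4. By (a), a method as general as that of Theorem (6) must distinguish what was observed from what merely follows from observation. By (b), closure under instances cannot be removed from the theorem. Proposition (9)a below shows the same for closure under negation.

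## 4. Inquiry with the observables given

### 4.1. Every revision function that holds on to the theory

If the supplement may depend on **Obs**, then (3) can be strengthened in other directions. Given sets $X$ and $A$ of formulas, let
$$X_A=\{\chi\in X\mid A\cup\{\chi\}\text{ is consistent}\}.$$

**(8) Theorem:** Suppose that **Obs** is closed under instances. There is $X\subseteq\mathcal L_{form}$ such that for all consistent $T\subseteq\mathcal L_{sen}$:

(a) $T\cup X_T$ is consistent.

(b) For every revision function $\dotplus$, if $\lambda\sigma\,.\,(T\cup X_T)\dotplus\sigma$ solves the one-cell problem $\{MOD(T)\}$, then it solves every solvable problem of the form $(T,\{\theta_0\dots\theta_n\})$.

If **Obs** is also closed under negation, then $X$ can be chosen to satisfy in addition either one of the following.

(c) $X_T=X$ for all consistent $T\subseteq\mathcal L_{sen}$.

(d) Whenever $\dotplus$ is $T$-preserving, all the problems in (b) are solved efficiently.

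The proof is in Section 6.6. The condition in (b) is obviously necessary, and every $T$-preserving function meets it. So, with this supplement, the only way to fail is to keep losing the background theory. By comparison, [10, (23)] covers arbitrary revision functions only for finitely axiomatizable $T$, with a supplement that depends on $T$. The efficiency result [10, (28)] needs a new supplement for each problem.

### 4.2. Two qualifications that cannot be removed

The passage from $X$ to $X_T$ is forced in the absence of negation, and so is the choice between (8)c and (8)d.

**(9) Proposition:** Let **Sym** consist of a unary predicate $R$. Suppose that $T\cup X$ is consistent for every consistent $T\subseteq\mathcal L_{sen}$. Let $\dotplus$ be any revision function, and let $\Psi=\lambda\sigma\,.\,X\dotplus\sigma$.

(a) If **Obs** is the set of atomic formulas, then $\Psi$ fails to solve some solvable problem of the form $(\emptyset,\{\theta,\neg\theta\})$.

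(b) If $\mathbf{Obs}=\mathcal L_{basic}$, then $\Psi$ fails to solve some solvable problem of this form efficiently.

For the proof, see Section 6.7.

## 5. Wider classes of problems

For $\mathbf{Obs}=\mathcal L_{basic}$, Martin and Osherson show that one maxichoice function can be used to solve, efficiently, every problem that is solvable by revision at all [10, (14), (15)]. They suggest that closure under negation would suffice. In their footnotes 9 and 10 they leave open whether definite revision can achieve as much, either problem by problem or with a single function. Both questions have a positive answer.

**(10) Theorem:** There is a definite maxichoice revision function $\dotplus_1$, independent of **Obs**, that satisfies Theorem (6) in place of $\dotplus_0$ and has two further properties.

(a) Suppose that **Obs** is closed under negation. If some revision-based scientist solves $\mathbf P$, then there is a consistent $B$ such that $\lambda\sigma\,.\,B\dotplus_1\sigma$ solves $\mathbf P$ efficiently.

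(b) Suppose that **Obs** is closed under instances, and let $T\subseteq\mathcal L_{sen}$ be consistent. For every countable family of solvable problems of the form $(T,\{P_0,P_1,\dots\})$ there is a consistent $B\supseteq T$ such that $\lambda\sigma\,.\,B\dotplus_1\sigma$ solves them all. If **Obs** is also closed under negation, $B$ can be chosen so that all are solved efficiently.

The proof is in Section 6.8. As in [10, (14)], the starting theory here encodes a strategy for the problems at hand. In Theorem (6) it contains no such information.

Countability is needed in (10)b. Take $T=\emptyset$ and $\mathbf{Obs}=\mathcal L_{basic}$, with a unary predicate $R$ and constants $c_0,c_1,\dots$. Each assignment of truth values to the sentences $Rc_i$ defines a class of structures, which forms a solvable problem with its complement. There are uncountably many such classes, they are disjoint, and a scientist makes only countably many conjectures.

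## 6. Proofs

### 6.1. A source of definite maxichoice functions

An *agenda* of ordinal length $\kappa$ is a function $Q$ that assigns a set of formulas to each binary sequence of length less than $\kappa$. We require that for every $a\in2^\kappa$, every singleton occurs among the sets $Q(a{\restriction}\alpha)$.

Given $B$ and $\sigma$, start with $content(\sigma)$. At step $\alpha$ offer $Q(a{\restriction}\alpha)$, where $a(\beta)=1$ iff the set offered at step $\beta$ was kept. Take unions at limits, and call the final set $B\dotplus_Q\sigma$. The next lemma extends [10, (43)], where the offers are fixed in advance.

**(11) Lemma:** For every agenda $Q$, $\dotplus_Q$ is a definite maxichoice revision function.

*Proof:* Let $M=B\dotplus_Q\sigma$. By compactness, $M$ is consistent. Since every singleton is offered, $M$ is a maximal consistent subset of $B\cup content(\sigma)$. If $\varphi\in Inn(B,\sigma)$, then taking $A=M\cap B$ in the definition of innocence shows $M\cup\{\varphi\}$ to be consistent, so $\varphi\in M$. Thus $\dotplus_Q$ is a maxichoice revision function.

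For any $C\subseteq\mathcal L_{form}$, define $a_C\in2^\kappa$ recursively by: $a_C(\alpha)=1$ iff $Q(a_C{\restriction}\alpha)\subseteq C$. Because of the singletons, $a_C$ determines $C$. Put $C\prec C'$ if $a_C$ has value $1$ at the first place where it differs from $a_{C'}$. This is a strict total order, independent of $B$ and $\sigma$.

An offered set is kept iff it is included in $M$. Hence $a_M$ is the sequence of decisions made in building $M$. Let $C\neq M$ be consistent, with $content(\sigma)\subseteq C\subseteq B\cup content(\sigma)$, and let $a_C$ and $a_M$ first differ at $\alpha$. Suppose that $a_C(\alpha)=1$. Then $C$ includes the set offered at step $\alpha$ along with everything kept earlier. So that set was kept, and $a_M(\alpha)=1$, a contradiction. Hence $M\prec C$. ∎

### 6.2. What solvability provides

A *prohibition* is a formula $\neg\exists\bar y\varphi$, where $\varphi$ is a nonempty finite conjunction of observables and $\bar y$ is a nonempty tuple of distinct variables. The quantification may be vacuous. If **Obs** is closed under instances, every instance of a prohibition is equivalent to a prohibition.

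The following is a version of the "tip-off" analysis of [7], which rests on the locking argument of Blum and Blum [4]. We prove it in the generality needed here.

**(12) Lemma:** Suppose that **Obs** is closed under instances and that $(T,\{P_0,P_1,\dots\})$ is solvable. There is a countable collection $\Pi$ of sets of formulas such that:

(a) each $\pi\in\Pi$ has finitely many free variables in all, and consists, up to equivalence of its members, of finitely many observables and a set of prohibitions;

(b) for each $\pi\in\Pi$, $MOD(T\cup\pi)$ is included in a single cell;

(c) for each model $\mathcal S$ of $T$ and full $h$, some $\pi\in\Pi$ is true in $\mathcal S$ under $h$.

*Proof:* Let $\Psi$ solve the problem. Suppose that $\Psi$ conjectures the cell $P$ on a sequence $\sigma$ of observables, and let $V$ be a finite set of variables that includes those free in $\sigma$. Let $\pi(\sigma,V)$ consist of $content(\sigma)$ and the formulas $\neg\exists\bar y\bigwedge\tau$, for all nonempty sequences $\tau$ of observables such that $\sigma\tau$ is consistent and $\Psi$ does not conjecture $P$ on $\sigma\tau$. Here $\bar y$ lists the free variables of $\tau$ outside $V$, or is a dummy variable if there are none. Let $\Pi$ consist of all results of substituting variables for the members of $V$ in such a set. Then $\Pi$ is countable and satisfies (a).

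For (b) it suffices to treat $\pi(\sigma,V)$ itself, since substitution can only shrink $MOD$. Let $g$ satisfy $\pi(\sigma,V)$ in a model $\mathcal U$ of $T$. As $V$ is finite, we may take $g$ to be full. Choose an environment for $\mathcal U$ and $g$ that begins with $\sigma$. For each longer initial segment $\sigma\tau$, the formula $\neg\exists\bar y\bigwedge\tau$ is false under $g$, so $\Psi$ conjectures $P$ on $\sigma\tau$. Since $\Psi$ solves the problem, $\mathcal U\in P$.

For (c), let $\mathcal S$ lie in the cell $P$. A *position* is a pair $(\sigma,a)$, where $\sigma$ is a finite sequence of observables and $a$ is a finite partial assignment to $\mathcal S$ that covers the free variables of $\sigma$ and satisfies it. Positions are extended coordinatewise. We claim that for some position, $\Psi$ conjectures $P$ at all its extensions, itself included.

Suppose not. Build an increasing sequence of positions, doing the following at step $i$. Pass to an extension at which $\Psi$ does not conjecture $P$. Enlarge the assignment so that it covers $v_i$ and the free variables of the $i$th observable, and has the $i$th element of $\mathcal S$ in its range. Append the $i$th observable if it is true. In any case append some true observable, enlarging the assignment as needed. In the limit we obtain a full assignment to $\mathcal S$, and an environment for it on which $\Psi$ fails infinitely often. This proves the claim.

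If $(\sigma,a)$ is as claimed, then $a$ satisfies $\pi(\sigma,\mathrm{dom}\,a)$ in $\mathcal S$. Since $h$ is onto, each $x\in\mathrm{dom}\,a$ can be replaced by a variable that $h$ sends to $a(x)$. The resulting member of $\Pi$ is true under $h$. ∎

By compactness we obtain:

**(13) Corollary:** Suppose that **Obs** is closed under instances and that $(T,\{\theta_0\dots\theta_n\})$ is solvable. If $\mathcal S\models T\cup\{\theta_j\}$ and $h$ is full, then $\theta_j$ follows from $T$ together with finitely many observables and prohibitions true in $\mathcal S$ under $h$.

### 6.3. Proof of Theorem (6)

Definition (5) describes an agenda of length $\omega\cdot4$, if skipping a formula is construed as offering $\emptyset$. Indeed, $U$ and $K$ are determined by the earlier decisions. So $\dotplus_0$ is definite and maxichoice by Lemma (11). Clause (6)a is contained in the next lemma.

**(14) Lemma:** Every assignment to a structure can be altered on variables of even index so as to satisfy $H$. Consequently, if $U\subseteq\mathcal L_{sen}$, all free variables of $\varphi$ have odd index, and $U\cup H\models\varphi$, then $U\models\varphi$.

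*Proof:* For $n=0,1,\dots$ in turn, if $\exists\bar y_n\varphi_n$ is true under the current assignment, reset $\bar w_n$ to a tuple of witnesses. This affects no free variable of $\exists\bar y_n\varphi_n$, or of $\eta_m$ for $m<n$. Each variable is reset at most once, and the limit assignment satisfies $H$. The second assertion follows because the truth value of $\varphi$ is unchanged. ∎

It remains to prove (6)c, which includes (6)b. Let **Obs** be closed under negation and instances, and let $T\cup H\subseteq B\subseteq Cn(T\cup H)$. Fix a model $\mathcal S$ of $T$, a full assignment $h$, and an environment $e$ for them. "True" will mean true in $\mathcal S$ under $h$. By *stage $k$* we mean the construction of $B\dotplus_0e[k]$. Its first two passes produce sets $U_k$ and $K_k$.

By Lemma (14), every sentence in $B$ follows from $T$. So all sentences in $B\cup content(e[k])$ are true, and all are kept. Hence
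$$T\subseteq U_k\subseteq Cn(T\cup content(e[k])).$$
Since $U_k\cup H$ implies every member of $B$, the set $K_k$ consists exactly of the data in $e[k]$ that are not implied by $U_k\cup H$. In particular, everything kept in the first two passes is true.

**(15) Fact:** If $\varphi$ is familiar at some stage, then $T\cup content(e)$ implies each true instance of $\varphi$ and the negation of each false one.

*Proof:* Let $\varphi$ be familiar at stage $k$. Since $U_k$ consists of sentences, each instance of $\varphi$ is equivalent, given $U_k$, to a truth-functional combination of instances of data. The latter instances are equivalent to observables. By closure under negation, $content(e)$ settles the truth value of every observable. Finally, $T\cup content(e)\models U_k$. ∎

**(16) Fact:** Every observable is familiar at cofinitely many stages. Hence so is every finite conjunction of observables.

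*Proof:* Let $\beta$ be observable. Replace its free variables, one-to-one, by variables of odd index. Let $\beta'$ be the resulting formula or its negation, whichever is true. By the two closure conditions, $\beta'$ is equivalent to some datum $\delta$ in $e$. Take any $k$ such that $\delta$ occurs in $e[k]$.

Suppose that $\delta\in K_k$. Undoing the replacement shows $\beta$ to be equivalent to an instance of $\delta$ or to the negation of one. So $\beta$ is familiar.

Suppose that $\delta\notin K_k$. Then $U_k\cup H\models\beta'$, so $U_k\models\beta'$ by Lemma (14). Undoing the replacement gives $U_k\models\beta$ or $U_k\models\neg\beta$. So $\beta$ is equivalent to a truth constant given $U_k$, and again is familiar. ∎

**(17) Fact:** Every true prohibition is implied by $B\dotplus_0e[k]$ for cofinitely many $k$.

*Proof:* The prohibition is $\neg\exists\bar y_n\varphi_n$ for some $n$. The axiom $\eta_n$ is true, since its antecedent is false.

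Consider any $m<n$ such that $\eta_m$ is false and $\varphi_m$ is familiar at some stage. Then $\varphi_m(\bar w_m/\bar y_m)$ is false. Because $h$ is onto, some instance $\varphi_m(\bar u/\bar y_m)$ is true, and this instance implies $\exists\bar y_m\varphi_m$. By Fact (15) and compactness, $T\cup content(e[k])\models\neg\eta_m$ for all large $k$.

There are only finitely many such $m$. So at all large stages, each false $\eta_m$ with $m<n$ is either skipped or rejected in the third pass. By Fact (16), $\eta_n$ is offered in that pass at all large stages. Everything kept before it is true, so it is kept. By Fact (15), $T\cup content(e[k])$ also implies $\neg\varphi_n(\bar w_n/\bar y_n)$ for large $k$. Together with $\eta_n$, this yields the prohibition. ∎

Now let $(T,\{\theta_0\dots\theta_n\})$ be solvable, with $\mathcal S\models\theta_j$. Take the finitely many observables and prohibitions given by Corollary (13). The observables eventually appear in $e$, and Fact (17) applies to the prohibitions. So for cofinitely many $k$, the consistent set $B\dotplus_0e[k]$ implies $T\cup\{\theta_j\}$. This proves Theorem (6). ∎

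### 6.4. Proof of Proposition (7)

Let $R$ be the predicate and $c_0,c_1,\dots$ the constants. Put
$$\theta_n=\forall x\,Rc_nx,\qquad T=\{\theta_0\leftrightarrow\neg\theta_n\mid n\ge1\},\qquad\mathbf P=(T,\{\theta_0,\neg\theta_0\}).$$
Call a set $F$ of sentences $Rc_mc_i$ *thin* if for each $m$ it has only finitely many members with first argument $c_m$. For thin $F$, let $\mathbf{Obs}(n,F)$ consist of the formulas $v_i=c_j$ and $Rc_nv_i$ (for all $i,j$), the members of $F$, and the negations of all these. This set is closed under negation and instances. Relative to it, $\mathbf P$ is solved by assuming $\theta_n$ until some $\neg Rc_nv_i$ appears.

Let $E=\{v_i=c_i\mid i\in N\}\cup\{v_i\ne c_j\mid i\ne j\}$, and
$$D(n,F)=E\cup F\cup\{Rc_nv_i\mid i\in N\}.$$
Relative to $\mathbf{Obs}(n,F)$, any listing of $D(n,F)$ is an environment for a model of $T\cup\{\theta_n\}$. To see this, take domain $N$, and let $c_i$ and $v_i$ denote $i$. If $n=0$, let $R$ hold just of the pairs mentioned in $F$ and the pairs $(0,i)$. If $n\ge1$, let it hold just of the pairs mentioned in $F$ and the pairs $(m,i)$ with $m\ge1$. In both cases thinness ensures that $T$ holds.

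Call a sequence *tidy* if each term $Rc_mv_i$ is preceded somewhere by $v_i=c_i$. For tidy $\sigma$, let $\sigma^\circ$ result from changing each $Rc_mv_i$ to $Rc_mc_i$. Then $\sigma$ and $\sigma^\circ$ have equivalent contents.

Suppose that an extensional $\Psi$ solves $\mathbf P$ relative to every $\mathbf{Obs}(n,F)$. We build tidy sequences $\sigma_0\subset\sigma_1\subset\cdots$, with $\sigma_0$ empty. Fix an enumeration of $E$. For $n\ge1$, let $\sigma$ be $\sigma_{n-1}$ followed by the first $n$ members of $E$, then $v_{n-1}=c_{n-1}$, then $Rc_0v_{n-1}$. Let $G$ be the finite set of sentences in $\sigma^\circ$.

Continue $\sigma^\circ$ with a tidy listing of $E\cup\{Rc_nv_i\mid i\in N\}$. The result lists $D(n,G)$. So there is a finite initial part $\rho$ of the continuation such that $\Psi$ conjectures $MOD(T\cup\{\neg\theta_0\})$ on $\sigma^\circ\rho$. Put $\sigma_n=\sigma\rho^\circ$. By extensionality, $\Psi$ makes the same conjecture on $\sigma_n$.

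Step $n$ contributes finitely many sentences, all with first argument $c_n$. Hence $\bigcup_n\sigma_n$ lists $D(0,F)$ for some thin $F$. Relative to $\mathbf{Obs}(0,F)$ it is an environment for a model of $T\cup\{\theta_0\}$, and $\Psi$ errs on it infinitely often. This contradiction proves (a).

For (b), let thin sets consist of formulas $Rc_mv_i$ instead. The sets $\mathbf{Obs}(n,F)$ are still closed under negation, and $\mathbf P$ is still solvable relative to each. Repeat the construction with $\sigma^\circ=\sigma$ and $\rho^\circ=\rho$, taking $G$ to be the set of formulas in $\sigma$ that contain $R$. Extensionality is no longer used. ∎

### 6.5. Selection from a list

The remaining theorems rely on three lemmas. The first is the criterion of efficiency used in [10]. Call $\Psi$ *steady* on $\mathbf P$ if every $\sigma$ that begins an environment for $\mathbf P$ also begins one on which the success point of $\Psi$ is at most $length(\sigma)$.

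**(18) Lemma:** A scientist that solves $\mathbf P$ and is steady on $\mathbf P$ solves it efficiently.

*Proof:* Suppose that $\Theta$ has an earlier success point than $\Psi$ on an environment for the cell $P$. Then on some initial segment $\sigma$, $\Theta$ conjectures $P$ and $\Psi$ does not. By steadiness, $\sigma$ begins an environment on which $\Psi$ is right from $\sigma$ onward. Its cell is not $P$, so there $\Theta$ is wrong on $\sigma$ and has the later success point. ∎

Let $\Gamma_0,\Gamma_1,\dots$ be a well-ordered list of sets of formulas, and let $A$ be consistent. Go through the list, *accepting* each set that is consistent with the union of $A$ and the sets accepted earlier. Let $sel(A)$ be the union of $A$ and all accepted sets. It is consistent by compactness.

Call a set of formulas *refutable* if, whenever one of its members is false in $\mathcal S$ under a full $h$, the set is inconsistent with the content of the environments for $\mathcal S$ and $h$. If **Obs** is closed under instances, sets of prohibitions are refutable. For, the witnesses to a false prohibition are named by variables, and the corresponding observables appear in the environment. If **Obs** is also closed under negation, the same holds for sets of observables and prohibitions together.

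**(19) Lemma:** Let the list have length $\omega$ and consist of refutable sets. Let $e$ be an environment for $\mathcal S\models T$ and $h$. If $\Gamma_n$ is true in $\mathcal S$ under $h$, then $\Gamma_n\subseteq sel(T\cup content(e[k]))$ for cofinitely many $k$.

*Proof:* By compactness, for large $k$ every $\Gamma_m$ with $m<n$ that has a false member is inconsistent with $content(e[k])$. Then only true sets are accepted before $\Gamma_n$, so $\Gamma_n$ is accepted. ∎

Call a list of length $\omega$ *generous* for $\pi$ if the following holds. For each finite set $V$ of variables, some $\Gamma_m$ is a one-to-one renaming of $\pi$ whose free variables lie outside $V$ and are not free in any earlier entry. Given countably many sets with finitely many free variables each, dovetailing produces a list that contains them, is generous for each, and consists of renamings of them.

**(20) Lemma:** Let $\mathbf P$ have the form $(T,\{P_0,P_1,\dots\})$. Let the list have length $\omega$, each entry having finitely many free variables. Suppose that every model of $T$ belongs to $MOD(T\cup\pi)$ for some $\pi$ such that the list is generous for $\pi$ and $MOD(T\cup\pi)$ is included in a single cell. Suppose also that
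$$\emptyset\ne\Psi(\sigma)\subseteq MOD(sel(T\cup content(\sigma)))$$
for all sequences $\sigma$ of observables consistent with $T$. Then $\Psi$ is steady on $\mathbf P$.

*Proof:* Given such a $\sigma$, let $g$ satisfy $sel(T\cup content(\sigma))$ in a structure $\mathcal S$, whose cell is $P$. Take $\pi$ for $\mathcal S$ as in the hypothesis. Take a renaming $\Gamma_m$ of $\pi$ that shares no free variable with $\sigma$ or with earlier entries. By altering $g$ we obtain a full assignment $h$ that satisfies $\Gamma_m$, $content(\sigma)$, and all sets accepted before step $m$. In particular, $\Gamma_m$ is accepted.

Let $e$ be an environment for $\mathcal S$ and $h$ that begins with $\sigma$, and let $k\ge length(\sigma)$. By induction on $i\le m$, the decision about $\Gamma_i$ is the same for $e[k]$ as for $\sigma$. Indeed, the accepted sets are true under $h$, and a rejected set remains inconsistent when data are added. Hence $\emptyset\ne\Psi(e[k])\subseteq MOD(T\cup\Gamma_m)\subseteq P$. ∎

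### 6.6. Proof of Theorem (8)

We convert a list of formulas into a chain under implication, adapting a device from [10, §8.10]. Let $\gamma_0,\gamma_1,\dots$ be formulas, to be specified below, and let $sel$ refer to the list of their singletons.

The *pattern* of a structure and assignment is the sequence in $2^N$ of truth values of the $\gamma_i$. Order patterns lexicographically, with $1>0$. For each nonempty finite binary string $u$, let $\chi_u$ be a truth-functional combination of the first $length(u)$ formulas $\gamma_i$ that holds exactly when the pattern is at least $u000\cdots$. Let $X$ be the set of all $\chi_u$. Of any two members of $X$, one implies the other.

For consistent $A$, let $c\in2^N$ record which $\gamma_i$ are accepted in forming $sel(A)$. The interpretations satisfying $sel(A)$ are exactly those that satisfy $A$ and have pattern $c$. No interpretation satisfying $A$ has a greater pattern, since at the first difference a rejected formula would have been accepted. So $X_A=\{\chi_u\mid u000\cdots\le c\}$. Letting $u$ range over the initial segments of $c$, we obtain:

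**(21)** For all consistent $A$, the set $A\cup X_A$ is logically equivalent to $sel(A)$.

Taking $A=T$ proves (8)a.

Now put $B=T\cup X_T$, and let $A=T\cup content(\sigma)$ be consistent. We claim that each $\chi\in X_A$ belongs to $Inn(B,\sigma)$. Certainly $\chi\in B$. Let $C\subseteq B$ be consistent with $content(\sigma)$. If some member of $C\cap X$ implies $\chi$, then adding $\chi$ preserves this consistency. Otherwise $\chi$ implies every member of $C\cap X$, so $C\cup\{\chi\}\cup content(\sigma)$ follows from the consistent set $A\cup\{\chi\}$. This proves the claim. With (21) it gives:

**(22)** For every revision function $\dotplus$, if $B\dotplus\sigma\models T$ then $B\dotplus\sigma\models sel(T\cup content(\sigma))$.

For (8)b, let the $\gamma_i$ be all the prohibitions. Let $e$ be an environment for a model of $T$. By hypothesis, $B\dotplus e[k]\models T$ for large $k$. By (22) and Lemma (19), each true prohibition is implied by $B\dotplus e[k]$ for large $k$. Corollary (13) completes the argument.

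Assume now that **Obs** is also closed under negation.

For (8)c, let the $\gamma_i$ be the axioms $\eta_n$ such that $\varphi_n$ is a conjunction of observables. By Lemma (14), all are accepted in forming $sel(T)$. So $c=111\cdots$ and $X_T=X$. These axioms are refutable: if $\eta_n$ is false, the data imply both $\neg\varphi_n(\bar w_n/\bar y_n)$ and some instance $\varphi_n(\bar u/\bar y_n)$. Moreover, a true prohibition $\neg\exists\bar y_n\varphi_n$ follows from the true axiom $\eta_n$ and finitely many data. So (8)b follows as before.

For (8)d, list all finite conjunctions of observables and prohibitions, generously for each. The entries are refutable and include the prohibitions, so (8)b follows as before. Let $\dotplus$ be $T$-preserving. For any solvable $(T,\{\theta_0\dots\theta_n\})$, Corollary (13) and (22) supply the hypotheses of Lemma (20). Lemma (18) then gives efficiency. ∎

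### 6.7. Proof of Proposition (9)

For (a), let $\theta=\exists xRx$. The problem is solved by assuming $\neg\theta$ until some $Rv_i$ appears. Take an infinite structure in which $R$ is empty, with a bijective assignment. Its environments $e$ list only the valid formulas $v_i=v_i$. Since $X$ is consistent, $X\dotplus e[k]$ is equivalent to $X$ for all $k$. Success would require $X\models\neg\theta$, whereas $X\cup\{\theta\}$ is consistent.

For (b), let $\theta=\forall x\forall y\,(x=y)$. The problem is solved by assuming $\theta$ until an inequality appears. Suppose that $\Psi$ solves it. Since $X$ is consistent with each of $\theta$ and $\neg\theta$, $\Psi$ conjectures neither cell on the empty sequence. So all its success points are positive. Let $\Theta$ conjecture $MOD(\neg\theta)$ on the empty sequence and on all sequences that begin with $v_0\ne v_1$, and let it agree with $\Psi$ elsewhere. Then $\Theta$ is never later than $\Psi$, and it has success point $0$ on environments that begin with $v_0\ne v_1$. ∎

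### 6.8. Proof of Theorem (10)

We first arrange for one revision function to carry out selection from any list. The proof uses the familiar fact that a closed theory contradicted by $\sigma$ contains every conditional $\bigwedge\sigma\to\varphi$ (see [1]).

**(23) Lemma:** There is a definite maxichoice revision function $\dotplus_1$ such that:

(a) if $H\subseteq B$ then $B\dotplus_1\sigma=B\dotplus_0\sigma$ for all $\sigma$;

(b) for every list of length at most $\omega^2$ there is a consistent $B$, containing all sentences in $sel(\emptyset)$, such that $B\dotplus_1\sigma\models sel(content(\sigma))$ for all $\sigma$.

*Proof:* Pad lists with $\emptyset$ so that they have length $\omega^2$. There are continuum many such lists. Assign a list $\Delta^r$ to each $r\subseteq N$ so that every list is assigned to some $r$, and all entries of $\Delta^N$ are empty. The set $H$ has infinitely many valid members that are not sentences, such as those of the form $\exists y\,(y=y)\to w=w$. Choose distinct ones $\nu_{n,m}$, for $n,m\in N$, and let $W$ be the set of these.

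The agenda for $\dotplus_1$ first offers the members of $W$. Let $r$ be the set of $n$ such that $\nu_{n,m}$ is kept for infinitely many $m$. The agenda next offers the entries of $\Delta^r$, and finally runs the four passes of (5). Lemma (11) applies. If $H\subseteq B$ then $r=N$, so the preliminary offers add only valid members of $B$. These affect no later decision, and are kept in the last pass anyway. This proves (a).

For (b), let $(\Gamma_\alpha)$ be the list. Put
$$G=Cn(sel(\emptyset)),\qquad\Delta_\alpha=(G\cap Cn(\Gamma_\alpha))-W.$$
Choose $r$ with $\Delta^r=(\Delta_\alpha)$, and let
$$B=(G-W)\cup\{\nu_{n,m}\mid n\in r,\ m\in N\}.$$
Then $B$ is equivalent to $sel(\emptyset)$ and contains its sentences. Since $\sigma$ is finite, the construction of $B\dotplus_1\sigma$ recovers this same $r$.

Suppose that $\sigma$ is consistent with $G$. By induction, selection makes the same decisions for $content(\sigma)$ as for $\emptyset$. So $B\dotplus_1\sigma=B\cup content(\sigma)$ implies $sel(content(\sigma))$.

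Suppose that $\sigma$ is inconsistent with $G$. For each $\varphi\in\Gamma_\alpha$, the formula $\bigwedge\sigma\to\varphi$ belongs to $G\cap Cn(\Gamma_\alpha)$. Since the members of $W$ are valid, $\Delta_\alpha$ and $\Gamma_\alpha$ are equivalent given $content(\sigma)$. Also $\Delta_\alpha\subseteq B$. By induction, $\Delta_\alpha$ is kept iff $\Gamma_\alpha$ is accepted in forming $sel(content(\sigma))$, and (b) follows. ∎

By (23)a, Theorem (6) holds for $\dotplus_1$. It remains to find suitable lists.

#### 6.8.1. Proof of (10)a

The list will implement a form of induction by enumeration (compare [9]). We may assume that $\mathbf P\ne\emptyset$. Let $\Psi$ be a revision-based scientist that solves $\mathbf P$. Each cell is conjectured on some finite sequence, so $\mathbf P$ is countable.

Enumerate **Obs** as $\beta_0,\beta_1,\dots$. For full $h$, the *type* of $(\mathcal S,h)$ is the set of all formulas true in $\mathcal S$ under $h$. Its *record* is the sequence in $2^N$ of truth values of the $\beta_i$. Let $Rec(P)$ be the set of records arising from structures in $P$. For a binary sequence $s$, let $\sigma_s$ have as its $i$th term $\beta_i$ if $s(i)=1$, and otherwise a fixed observable equivalent to $\neg\beta_i$. If $x$ is the record of $(\mathcal S,h)$ then $\sigma_x$ is an environment for $\mathcal S$ and $h$.

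**(24) Fact:** Let $P$ be a cell, and let $s$ be a finite initial segment of a member of $Rec(P)$. There is a type $\Gamma(s,P)$ whose record extends $s$, such that $MOD(\Gamma(s,P))\subseteq P$.

*Proof:* On some extension of $\sigma_s$, $\Psi$ issues a theory $Z\supseteq content(\sigma_s)$ with $\emptyset\ne MOD(Z)\subseteq P$. Let $g$ satisfy $Z$ in $\mathcal S$. Take a full $h$ that agrees with $g$ on the free variables of $\sigma_s$, and let $\Gamma(s,P)$ be the type of $(\mathcal S,h)$. Since $h$ is onto, $g=h\circ t$ for some substitution $t$ of variables. So the type includes the instances under $t$ of all members of $Z$. If $g'$ satisfies the type in $\mathcal U$, then $g'\circ t$ satisfies $Z$ in $\mathcal U$. Hence $\mathcal U\in P$. ∎

Enumerate as $(P_i,m_i)$, $i\in N$, all pairs consisting of a cell and a number. Define:

- $C_i$ is the set of $x\in Rec(P_i)$ such that $\Psi$ conjectures $P_i$ on $\sigma_x[k]$ for all $k\ge m_i$;
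- $E_i$ is the countable set of types $\Gamma(s,P_i)$, where $s$ is a finite initial segment of a member of $C_i$;
- $F_i$ is the closure in $2^N$ of the set of records of members of $E_i$.

Then $C_i\subseteq F_i$. Since $\Psi$ solves $\mathbf P$, every record arising from a cell belongs to some $C_i$.

We claim that $x\in F_i\cap Rec(P)$ implies $P=P_i$. If $x$ is the record of a member of $E_i$, then $x\in Rec(P_i)$, so $\Psi$ converges to $P_i$ on $\sigma_x$. Otherwise, $x$ is a limit of records of types $\Gamma(s,P_i)\in E_i$ with $s$ arbitrarily long. Then each initial segment of $x$ begins a member of $C_i$, so again $\Psi$ converges to $P_i$ on $\sigma_x$. As $\Psi$ also converges to $P$ on $\sigma_x$, the claim follows.

List the members of $E_0$, then those of $E_1$, and so on, in order type at most $\omega^2$. Take $B$ from (23)b. Types are maximal consistent sets. So $B\dotplus_1\sigma$ is equivalent to the first listed type that includes $content(\sigma)$, whenever there is one.

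Let $e$ be an environment for $\mathcal S\in P$ and $h$, with record $x$. Let $i$ be least with $x\in F_i$. By the claim, $P_i=P$. Since $x\in F_i$, for every $k$ some member of $E_i$ includes $content(e[k])$. On the other hand, some finite initial segment $s$ of $x$ has no extension in the closed set $\bigcup_{j<i}F_j$. Once $e[k]$ contains all terms of $\sigma_s$, no member of an earlier $E_j$ includes $content(e[k])$. From then on the first suitable type lies in $E_i$, and the scientist conjectures $P$. Thus $\lambda\sigma\,.\,B\dotplus_1\sigma$ solves $\mathbf P$.

Finally, let $\sigma$ begin an environment for $\mathbf P$. We have just seen that there is a first listed type that includes $content(\sigma)$. Say it is the type of $(\mathcal U,g)$. Along any environment for $\mathcal U$ and $g$ that begins with $\sigma$, this type remains the first to include the data. By (24), all its models lie in the cell of $\mathcal U$. So the scientist is steady, and Lemma (18) applies. ∎

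#### 6.8.2. Proof of (10)b

Let $\Pi$ be the union of the collections that Lemma (12) provides for the given problems. It is countable. For $\pi\in\Pi$, let $\pi^-$ consist of the members of $\pi$ that are equivalent to prohibitions. List $T$ first and then the sets $\pi^-$, and take $B$ from (23)b. Then $B$ is consistent and includes $T$. For $\sigma$ consistent with $T$, the entry $T$ is accepted, and the rest of the selection proceeds from $T\cup content(\sigma)$.

Fix one of the problems, and an environment $e$ for $\mathcal S\models T$ and $h$. Take a true $\pi$ from (12)c for this problem. By Lemma (19), $B\dotplus_1e[k]\models T\cup\pi^-$ for large $k$. The finitely many remaining members of $\pi$ are equivalent to true observables, which eventually appear in $e$. By (12)b, the scientist conjectures the cell of $\mathcal S$ from then on.

If **Obs** is also closed under negation, the sets $\pi\in\Pi$ and their renamings are themselves refutable. After $T$, list these instead, generously for each $\pi\in\Pi$. Lemma (19) gives success as before. Lemmas (20) and (18) give efficiency on every problem in the family. ∎

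## References

[1] C. E. Alchourrón and D. Makinson. On the logic of theory change: Contraction functions and their associated revision functions. *Theoria*, 48:14–37, 1982.

[2] E. Baccini, Z. Christoff, N. Gierasimczuk, and R. Verbrugge. Who is afraid of minimal revision? arXiv:2511.22386, 2025.

[3] A. Baltag, N. Gierasimczuk, and S. Smets. On the solvability of inductive problems: A study in epistemic topology. In *Proceedings of TARK 2015*. arXiv:1606.07518, 2016.

[4] L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.

[5] L. Henkin. The completeness of the first-order functional calculus. *Journal of Symbolic Logic*, 14:159–166, 1949.

[6] E. Martin and D. Osherson. Scientific discovery based on belief revision. *Journal of Symbolic Logic*, 62:1352–1370, 1997.

[7] E. Martin and D. Osherson. *Elements of Scientific Inquiry*. MIT Press, Cambridge MA, 1998.

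[8] E. Martin and D. Osherson. Scientific discovery on positive data via belief revision. *Journal of Philosophical Logic*, 29:483–506, 2000.

[9] E. Martin and D. Osherson. Induction by enumeration. *Information and Computation*, 171:50–68, 2001.

[10] E. Martin and D. Osherson. Inductive inquiry via theory revision. Essay dated May 1, 2003.

[11] B. Nebel. Syntax-based approaches to belief revision. In P. Gärdenfors, editor, *Belief Revision*. Cambridge University Press, 1992.

[12] D. Osherson, M. Stob, and S. Weinstein. A universal inductive inference machine. *Journal of Symbolic Logic*, 56:661–672, 1991.

[13] D. Osherson, M. Stob, and S. Weinstein. A universal method of scientific inquiry. *Machine Learning*, 9:261–271, 1992.
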